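# Entropic Causal Inference: Graph Identifiability without Observing the Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic causal inference learns causal structure from observational data by preferring explanations that use little exogenous randomness. Existing guarantees take the variables as given. We show that they need not be. Suppose the joint state of a causal model on $n$-state variables is seen only through an arbitrary, unknown, injective encoding, so that the data amount to an unlabeled list of probabilities. If the mechanisms are uniformly random and each exogenous variable has between roughly $\sqrt n$ and $n^2$ states, then for almost all noise distributions this list determines the number of variables and the exact directed graph. Both ends of the range are essentially tight. Above roughly $n\log n$ noise states, the list also determines each variable up to an ambiguity that cannot be removed. In that range the true graph and variables are those of the simplest explanation of the data, among all models with any choice of $n$-state variables. Finally, for a constant number of variables with $O(n)$ noise states and slightly perturbed noise distributions, we recover the graph with polynomial time and samples.

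## 1. Introduction

A causal model predicts how a system responds when one of its parts is changed. To write such a model down, one must decide what the parts are and which parts influence which. Causal discovery usually assumes an answer to the first question and studies the second. Raw data, however, often record the state of a whole system as one image, word or cluster label. Recovering the variables together with their graph is the problem of *causal representation learning* (Schölkopf et al., 2021).

Both questions are hard without interventions. With known variables, conditional independences determine the graph only up to Markov equivalence. With unknown variables, even independent continuous factors cannot be recovered from an arbitrary mixture (Locatello et al., 2019). Positive results therefore typically use several environments or restrict how the variables are mixed.

For categorical data, *entropic causal inference* answers the second question by Occam's razor: the true model should need little exogenous randomness (Kocaoglu et al., 2017). Compton et al. (2022) proved that this identifies the whole graph when there are constantly many observed $n$-state variables, the mechanisms are uniformly random, and each noise variable has entropy $o(\log\log n)$ and a wide support. They closed by asking when the true model is the most efficient way to generate its distribution.

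Occam's razor should apply to the choice of variables as well as to the choice of edges. We show that it does, in the same random-function model. The learner sees how often each joint state occurs, but is not told how many variables there are or which states agree on any variable. Let $m$ be the number of states of each exogenous variable. Our contributions are as follows, with $d$ denoting the number of variables.

1. We show that the unlabeled probabilities determine the exact causal graph when $\sqrt{dn\log n}\lesssim m\le n^2-O(dn\log n)$, for almost all noise distributions (Theorem 5.2). The graph is arbitrary and may have up to order $n/\log n$ nodes. It may be complete, and so imply no conditional independences.
2. For $m\gtrsim dn\log n$, we recover the variables up to the *surrounded-node ambiguity*, which is unavoidable. The same ambiguity limits continuous methods that are given soft interventions on every node.
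3. In that range, we show that minimizing the number of exogenous states, and then the number of edges, returns the true graph and variables (Theorem 5.3). Competing models may use any $n$-state variables, any graph and any mechanisms.
4. We show that graph identification fails for $m\le\sqrt n/2$ and for $m\ge(1+o(1))n^2$ (Proposition 5.5).
5. For constant $d$ and $m=O(n)$, we give an algorithm with polynomial time and sample complexity (Theorem 6.1).

## 2. Related Work

Kocaoglu et al. (2017) proved that for generic cause-effect pairs, a model in the reverse direction needs at least $n(n-1)$ exogenous states. Our cost function is the multivariate form of their criterion $|X|+|E|$, and our upper threshold agrees with theirs to first order. Compton et al. (2020) obtained guarantees for Shannon entropy, and Compton et al. (2022) extended them to graphs by repeatedly finding and conditioning on sources. We borrow their random-function model and this peeling strategy. All three works observe the variables. Our noise assumption differs from that of Compton et al. (2022): we place no bound on Shannon entropy, but we bound $m$ and exclude a null set of noise distributions.

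For continuous latent variables, identifiability is known from interventions (Squires et al., 2023; von Kügelgen et al., 2023). Varıcı et al. (2023) introduced surrounded nodes, and Jin and Syrgkanis (2023) showed that the resulting ambiguity is intrinsic to soft interventions. For discrete latent variables, Kivva et al. (2021) and Zhang et al. (2026) use one observational distribution. They require a measurement graph in which different observed coordinates depend on different latent variables. The latent graph then follows up to Markov equivalence under faithfulness. Garg et al. (2026) point out the obstacle when there is no such structure: the same mixture could come from a single categorical variable. We assume no measurement structure.

Finite-alphabet independent component analysis relabels a list of probabilities to make its coordinates as independent as possible (Painsky et al., 2016). Görgen et al. (2018) recover staged trees from symbolic expressions for their probabilities. Reading combinatorial structure from the algebraic relations among unlabeled generic measurements is an idea used in rigidity theory (Gortler et al., 2019). Our test for sources can be seen as an exact form of the independence of cause and mechanism (Janzing and Schölkopf, 2010).

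## 3. Background and Notation

**Causal Graphs and Mechanisms:** Let $G$ be a directed acyclic graph (DAG) on $V=[d]$, numbered in a topological order. Write $\mathrm{pa}(i)$ and $\mathrm{ch}(i)$ for parents and children. The structural causal model (SCM) is
$$X_i=f_i(X_{\mathrm{pa}(i)},E_i),\qquad X_i\in[n],\quad E_i\in[m],$$
where the $E_i$ are independent with distributions $p_i$.

A *context* of $i$ is a value $z\in[n]^{\mathrm{pa}(i)}$. Its *row* is the map $f_i(z,\cdot):[m]\to[n]$. The *blocks* of a row are its nonempty fibers. A row *separates* two noise states if they lie in different blocks. For $x\in[n]^d$, put $B_i(x)=\{e:f_i(x_{\mathrm{pa}(i)},e)=x_i\}$. Let $\Omega$ be the set of $x$ for which every $B_i(x)$ is nonempty, and call its elements *atoms*. The law of $X$ is
$$\pi(x)=\prod_i p_i(B_i(x)).$$

A set $A\subseteq V$ is *ancestral* if it contains the parents of its members. Fixing $X_A$ at a possible value gives a *cylinder* $\Gamma\subseteq\Omega$, with conditional law
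$$\pi_\Gamma(x)=\prod_{i\notin A}p_i(B_i(x)).$$
A node $i\notin A$ is a *source of $\Gamma$* if $\mathrm{pa}(i)\subseteq A$.

**Observation Model:** We observe $Z=\phi(X)$ for an unknown injective map $\phi$. The law of $Z$ gives the *histogram* $(\pi(x))_{x\in\Omega}$, with meaningless names for the atoms. To *recover* a function of $X$ means to find the partition of the atoms that it induces. Graphs are recovered up to the names of their nodes.

Our identification results also apply when $Z$ is noisy, provided its law determines the histogram. This holds, for example, if each atom emits its own distinct Gaussian distribution (Yakowitz and Spragins, 1968).

**Generic Noise:** The null set that we exclude is explicit.

**Definition 3.1 (Generic noise).** Noise distributions are *generic* if their probabilities, with the last one omitted from each distribution, are jointly algebraically independent over $\mathbb Q$.

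Lebesgue-almost all noise distributions are generic, including almost all of those below any positive entropy bound. Generic probabilities are positive. We use genericity through the following fact.

> **(G)** A polynomial equation with rational coefficients that holds at one generic $(p_1,\dots,p_d)$ holds for all noise distributions, including those with zero entries.

## 4. Recognizing Sources from the Histogram

Pairwise tests compare two known variables, so they are unavailable here. We look instead for a property of a *set of atoms* that says it is an event about a source.

Consider $X\to Y$. The $n^2$ conditional probabilities of $Y$ given $X$ are sums of only $m$ numbers, so they obey linear relations with integer coefficients. These become polynomial relations among the entries of the histogram. Doubling the weight of every atom with $X=x$ changes only the distribution of the cause, so every relation survives. We will show that no other kind of reweighting by a factor of two preserves them all.

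**Definition 4.1 (Free event).** Let $\mu$ be a probability vector on a finite set $\Gamma$. For $S\subseteq\Gamma$, put
$$\mu^S(x)=\frac{2^{\mathbf 1_S(x)}\mu(x)}{1+\mu(S)}.$$
The event $S$ is *free* if every polynomial with rational coefficients that vanishes at $\mu$ also vanishes at $\mu^S$.

This definition does not use the names of the atoms.

**Assumption 4.2 (Bounded noise).** Let $n\ge2$ and $L=Cd\ln n$, where $C$ is a sufficiently large absolute constant. Suppose that
$$L\le n/400,\qquad \sqrt{nL}\le m\le n^2-nL,$$
and that the $f_i$ are independent uniformly random functions.

In Sections 4 and 5, "with high probability" means with probability at least $1-n^{-d}$ over the $f_i$. On that event, the conclusions of the theorems hold simultaneously for all generic noise and all $\phi$.

**Theorem 4.3.** *Under Assumption 4.2, the following holds with high probability. For every cylinder $\Gamma$ with more than one atom, the free events of $\pi_\Gamma$ are exactly the events $\{x\in\Gamma:x_j\in T\}$, where $j$ is a source of $\Gamma$ and $T\subseteq[n]$.*

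**Proof overview for Theorem 4.3.** The full proof is in Appendix A. The conditional table of a non-source lies in the span of $m$ deterministic tables, one for each noise state. Reweighting by a free event must keep the table in this span. By (G), that remains true when the noise is concentrated on just two states $e,e'$. A rank estimate then shows that the reweighting changes the odds of $e$ against $e'$ by the same factor in every row that separates them. But two states that collide in a row are reweighted equally there. Collisions connect all the noise states, so the reweighting cannot depend on the node at all. Removing non-sources one at a time leaves an event about independent sources, and preserving their independence forces it to involve only one.

## 5. Learning the Variables and the Graph

One ambiguity is built into the problem.

**Definition 5.1 (Surrounded recoding).** Following Varıcı et al. (2023), let
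$$\mathrm{sur}(i)=\{j\in\mathrm{pa}(i):\mathrm{ch}(i)\subseteq\mathrm{ch}(j)\}.$$
A *surrounded recoding* replaces each $X_i$ by $\sigma_i(X_i;X_{\mathrm{sur}(i)})$, where every $\sigma_i(\cdot\,;u)$ is a permutation of $[n]$.

If $j\in\mathrm{pa}(i)$, then $\mathrm{sur}(j)\subseteq\mathrm{pa}(i)$. Hence the old and new values of the parents of $i$ determine each other, and the recoded variables obey an SCM with the same graph and noise. A fixed recoding permutes the set of mechanisms, so it preserves their uniform distribution. It can also be absorbed into $\phi$. No method can therefore distinguish $X$ from its surrounded recodings.

Our main result is the following.

**Theorem 5.2.** *Under Assumption 4.2, with high probability, Algorithm 1 recovers from the histogram alone:*

1. *the number of variables and the DAG $G$;*
2. *$X_{\mathrm{pa}(i)}$ and $(X_i,X_{\mathrm{pa}(i)})$ for every $i$;*
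3. *$(X_i,X_{\mathrm{sur}(i)})$ for every $i$, provided $m\ge nL$.*

*The algorithm is not given $d$, $n$ or $m$.*

In particular, part 3 recovers $X_i$ itself whenever $\mathrm{sur}(i)$ is empty.

### 5.1. Peeling Algorithm for Unlabeled States

Theorem 4.3 lets us split the atoms by the value of a source, condition on that value, and repeat. This produces many splits, and we must decide which of them belong to the same variable. The conditional probabilities of different variables are algebraically unrelated, while those of one variable are tied together by their common noise.

For a family $\mathcal P$ of sets of real numbers, let $\langle\mathcal P\rangle$ denote the $\mathbb Q$-linear span of all their elements.

> **Algorithm 1: Learning variables and graphs from a histogram**
>
> 1. Begin with $\Gamma=\Omega$. If $|\Gamma|>1$, find the minimal nonempty free events of $\pi_\Gamma$. Put two of them in the same group if they are disjoint, and call each group a *split* of $\Gamma$. Repeat inside each of these events.
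> 2. Record the *profile* of each split, which is the set of conditional probabilities of its parts.
> 3. Call a family $\mathcal P$ of profiles *isolated* if $\langle\mathcal P\rangle\cap\langle\mathcal P^c\rangle\subseteq\mathbb Q$, where $\mathcal P^c$ contains the other recorded profiles. Create one node for each minimal nonempty isolated family.
> 4. For each atom $x$, follow a chain of splits from $\Omega$ to $\{x\}$. At the split belonging to node $i$, record its profile $r_i(x)$ and the conditional probability $b_i(x)$ of the part containing $x$.
> 5. For $j\ne i$, draw $j\to i$ if $b_j$ is a function of $(r_j,r_i)$.
> 6. For each $i$, output the partitions induced by $r_i$ and by $(r_i,b_i)$. Also output the finest common coarsening of the partitions induced by $(r_i,b_i)$ and by the $r_c$ with $c\in\mathrm{ch}(i)$.

Algorithm 1 asks exact questions about real numbers, so it is an identification procedure and not a finite computation. Appendix B proves its correctness. Corollary 5.4 and Section 6 treat finite samples.

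### 5.2. The True Model Is the Simplest Explanation

An *explanation* of the data consists of an acyclic SCM on variables $X'_1,\dots,X'_{d'}$ and any map $\phi'$ such that $\phi'(X')$ has the law of $Z$. Each $X'_k$ has at most $n$ states, and the noise variables are independent with $m'_1,\dots,m'_{d'}$ states. Nothing else is assumed about $d'$, the graph, the mechanisms or the noise. The *cost* of the explanation is $\sum_k m'_k$.

Suppose $G$ has $d_0$ sources. Letting each source serve as its own noise turns the true model into an explanation of cost
$$c^*=d_0n+(d-d_0)m.$$

**Theorem 5.3.** *Under Assumption 4.2 with $m\ge nL$, the following hold with high probability.*

1. *Every explanation has cost at least $c^*$.*
2. *Every explanation of cost $c^*$ has $d$ variables, and after renaming them its graph contains $G$.*
3. *The explanations of cost $c^*$ with the fewest edges have graph $G$. Their variables are exactly the surrounded recodings of $X$.*

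This answers the closing question of Compton et al. (2022) when efficiency is measured by exogenous cardinality, even if the competing model may choose its own variables.

**Proof overview for Theorem 5.3.** The histogram has transcendence degree $c^*-d$, which gives the lower bound. An explanation that attains the bound has no parameter to spare, so its own noise is generic. Its sources then define free events, and Theorem 4.3 forces them to be true sources. Peeling both models together matches their variables. See Appendix C.

**Corollary 5.4.** *In the setting of Theorem 5.3, draw $N$ samples of $Z$. Among all explanations of distributions on the observed values that are within total variation $N^{-1/3}$ of the empirical law, choose one of least cost, and then with fewest edges. Almost surely, for all large $N$, it has graph $G$ and its variables are a surrounded recoding of $X$.*

### 5.3. Limits of Identifiability

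**Proposition 5.5.** *Let $n$ be sufficiently large.*

1. *If $m\le\sqrt n/2$, there are two non-isomorphic DAGs on $O(\log n)$ nodes whose uniformly random mechanisms can be coupled so that, with probability at least $1-1/n$, they generate the same $X$ from every noise vector. If $m\le n^{1/2-\epsilon}$, then $O(1/\epsilon)$ nodes suffice.*
2. *Let $G$ be $X_1\to X_2$ and let $m\ge n^2+nL$. Take any procedure that, from the histogram alone, recognizes a single variable with $n^2$ states for almost all of its distributions. With high probability, it mistakes $G$ for a single variable for almost all noise distributions.*
3. *If $m\ge n(n-1)+1$, every model on the chain $1\to2\to3$ has an explanation of cost at most $c^*$ on the fork $1\leftarrow2\to3$.*

The proof is in Appendix D. Part 1 holds even when the variables are observed. So, up to logarithmic factors, hiding the variables does not raise the amount of noise needed to identify all graphs.

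## 6. Learning from Finite Samples

For a quantitative guarantee, we replace genericity by a small random perturbation. Call the noise *$b$-smoothed* if $p_i(e)=\xi_{i,e}/\sum_{e'}\xi_{i,e'}$, where the $\xi_{i,e}\in[n^{-b},1]$ have densities bounded by $n^b$ and are independent of each other and of the mechanisms.

For $b\ge3$, any given distributions $p_i^0$ can be smoothed by drawing $\xi_{i,e}$ uniformly from $p_i^0(e)/2+[n^{-b},2n^{-b}]$. This moves them by $O(mn^{-b})$ in total variation. The next theorem therefore covers small perturbations of all models of Compton et al. (2022) with $m=O(n)$.

**Theorem 6.1.** *For all constants $d,\kappa,b\ge1$ there is a constant $K$ with the following property. Suppose $K\sqrt{n\ln n}\le m\le\kappa n$, the $f_i$ are independent and uniformly random, and the noise is $b$-smoothed. An algorithm given $n$, $m$ and these constants uses $n^{O(d(d+b))}$ samples of $Z$ and time, and outputs $G$ with probability $1-O(1/n)$. It accesses the samples only by testing them for equality.*

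**Proof overview for Theorem 6.1.** With $O(n)$ noise states, many atoms arise from just one noise vector. Ratios of the form $p_i(e')/p_i(e)$ then occur among pairs of atoms far more often than other ratios. Counting repeated ratios recovers the noise distributions and identifies those atoms. The set of noise states that avoid collisions in a row identifies its context, and this supports another peeling procedure. Smoothing separates all unequal quantities that the algorithm compares by an inverse polynomial. See Appendix E.

## 7. Conclusion

In the random-function model of entropic causal inference, the frequencies of the joint states determine the causal graph throughout an essentially tight range of noise cardinalities. With enough noise to reach every state, they also determine the variables as far as possible, and the simplest explanation is the true one.

Three limitations remain. Our measure of simplicity is cardinality, and we do not know whether Theorem 5.3 has a Shannon entropy analogue. Our efficient algorithm needs $m=O(n)$, and its exponent is too large for practical use. Finally, the encoding must preserve the joint state. Since up to $n^d$ probabilities depend on only $dm$ parameters, it is natural to ask how lossy the encoding can be.

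---

## A. Proof of Theorem 4.3

### A.1. Proof Outline

We list five properties of the mechanisms and show that they hold with high probability. The rest of this appendix, and Appendices B and C, use no other randomness of the mechanisms. We often use the fact that a possible value of $X_A$, for ancestral $A$, extends to an atom: choose the remaining coordinates in topological order, each from the range of its row.

### A.2. Complete Proof

**Regular mechanisms.** A *line* of a non-source $i$ is a set $\Lambda$ of its contexts obtained as follows. Choose a parent $j$ and a row of $f_j$, let $z_j$ run through the range of that row, and fix the other parents. Given a line, define vectors $a_e\in\mathbb R^{\Lambda\times[n]}$ for $e\in[m]$ by
$$a_e(z,y)=\mathbf 1\{f_i(z,e)=y\}.$$

**Definition A.1.** The mechanisms are *regular* if they satisfy the following.

- **(R1)** Every block has fewer than $m/3$ elements.
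- **(R2)** The rows of any two distinct contexts of a node have intersecting ranges and induce different partitions of $[m]$.
- **(R3)** For every line, no nonempty proper subset of $[m]$ is a union of blocks in every row of the line.
- **(R4)** For every line and all $e\ne e'$, if $\sum_g c_ga_g$ vanishes outside $\operatorname{supp}a_e\cup\operatorname{supp}a_{e'}$, then $c_g=0$ for all $g\notin\{e,e'\}$.
- **(R5)** If $m\ge nL$, every row is onto $[n]$.

Note that (R4) makes the $a_e$ linearly independent. Put $s=\min(m,n)$. Assumption 4.2 gives $s^2\ge nL$ and $s\ge20L$, and it forces $n$ to be large.

**Two probability estimates.**

**Lemma A.2.** *Throw $k\ge m/2$ red balls and $u$ blue balls independently and uniformly into $n$ bins, where $1\le u\le k$.*

*(a) The red balls occupy fewer than $s/8$ bins with probability at most $e^{-s/32}$.*

*(b) The probability that no bin receives both colors is at most $e^{-us/(128n)}$.*

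*Proof.* Each of the first $\lceil s/2\rceil$ red balls finds a new bin with conditional probability at least $1/2$. A Chernoff bound gives (a).

For (b), first let $u\le2n$ and put $t=us/(64n)\le s/32$. By (a), the probability is at most $e^{-s/32}+e^{-8t}$. If $t\ge2$, this is at most $2e^{-t}\le e^{-t/2}$. If $t<2$, the same conclusion follows from
$$e^{-t/2}-e^{-8t}\ge e^{-1}(1-e^{-t})\ge \frac t9\ge\frac1{576n}\ge e^{-s/32}.$$
If $u>2n$, sum over the set $T$ of bins containing blue balls. The probability is at most
$$\sum_{T\subseteq[n]}\Big(\frac{|T|}n\Big)^u\Big(1-\frac{|T|}n\Big)^u\le2^n4^{-u}\le2^{-u}.\qquad\square$$

The next lemma adapts a standard observation of Odlyzko (1988).

**Lemma A.3.** *Let $v=(v_1,\dots,v_N)$ have independent components $v_t\in\mathbb R^k$. Suppose each component takes the value $0$, and each of the $k$ unit vectors, with probability at least $1/n$. If $U$ is a subspace of codimension $r$, then $\Pr(v\in U)\le e^{-r/n}$.*

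*Proof.* Let $U_t$ be the projection of $U$ onto the first $t$ components. Define $r_t$ by $\dim U_t-\dim U_{t-1}=k-r_t$, so that $\sum_t r_t=r$. Given $(v_1,\dots,v_{t-1})\in U_{t-1}$, the values of $v_t$ that keep the vector in $U_t$ form an affine subspace of dimension $k-r_t$. This subspace misses at least $r_t$ of the $k+1$ affinely independent values in the statement. Hence $\Pr(v\in U)\le\prod_t(1-r_t/n)\le e^{-r/n}$. $\square$

**Random mechanisms are regular.**

**Lemma A.4.** *Under Assumption 4.2, the mechanisms are regular with probability at least $1-n^{-d}$.*

*Proof.* There are $n^{O(d)}$ choices of rows, pairs of rows, lines and pairs of noise states. Since $C$ is large, it suffices to bound each failure probability by $n^{O(1)}e^{-L/1024}$.

A row violates (R1) with probability at most $n2^mn^{-m/3}\le e^{-L}$. If $m\ge nL$, it violates (R5) with probability at most $ne^{-L}$. Its range has fewer than $s/8$ elements with probability at most $e^{-s/32}$.

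By Lemma A.2(b), two rows have disjoint ranges with probability at most $e^{-ms/(128n)}\le e^{-L/128}$. A row induces a given partition with $k\le s$ blocks with probability
$$\frac{n(n-1)\cdots(n-k+1)}{n^m}\le\frac{n(n-1)\cdots(n-s+1)}{n^s}\le e^{-s(s-1)/(2n)}\le e^{-L/4}.$$
This proves (R2).

A line of $i$ is determined by mechanisms other than $f_i$, and we condition on those. By the bounds above, we may assume that the line has $N\ge s/8$ contexts, and that $N=n$ if $m\ge nL$. For (R3), taking complements lets us consider only subsets of size $u\le m/2$. Lemma A.2(b) bounds the failure probability by
$$\sum_{u\ge1}m^ue^{-usN/(128n)}\le\sum_{u\ge1}\big(n^2e^{-L/1024}\big)^u.$$

For (R4), fix $e,e'$ and reveal $a_e,a_{e'}$. In each context, delete two coordinates, including those used by $e$ and $e'$. It suffices that the other $m-2$ vectors are linearly independent on the remaining $N(n-2)$ coordinates. We have $N(n-2)-m\ge nL/2$. Indeed, if $m\ge nL$, this follows from $N=n$ and $m\le n^2-nL$. Otherwise it follows from $N\ge2.5L$ and $m<nL$. By Lemma A.3, each vector lies in the span of the earlier ones with probability at most $e^{-L/2}$. $\square$

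From now on, the mechanisms are regular and the noise is generic.

**Cylinders contain lines.**

**Lemma A.5.** *Let $\Gamma$ be a cylinder that fixes $X_A$, and suppose $i\notin A$ is not a source of $\Gamma$. Every context of $i$ that occurs in $\Gamma$ lies on a line whose contexts all occur in $\Gamma$.*

*Proof.* Take $x\in\Gamma$ with the given context, and let $j$ be the last parent of $i$ outside $A$. The set $A\cup[j-1]$ is ancestral. It contains all parents of $j$ and all parents of $i$ other than $j$. Keep $x$ on this set, give $X_j$ any value in the range of its row, and extend to an atom. $\square$

**Events about one source are free.** Let $j$ be a source of $\Gamma$, with context $z$, and let $S=\{x\in\Gamma:x_j\in T\}$. Double $p_j(e)$ whenever $f_j(z,e)\in T$, and renormalize. The resulting conditional law on $\Gamma$ is $\pi_\Gamma^S$. The entries of $\pi_\Gamma$ are polynomials in the noise probabilities, so (G) shows that $S$ is free. This direction holds in every SCM with generic noise, regular or not.

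**A free event cannot depend on a non-source.** Let $\Gamma$ fix $X_A$, and let $S$ be free, nonempty and proper. Choose a minimal ancestral set $D\supseteq A$ such that $\mathbf 1_S$ is a function $h(x_D)$ on $\Gamma$.

**Claim A.6.** *If $i\in D\setminus A$ has no child in $D$, then $i$ is a source of $\Gamma$.*

*Proof.* Suppose not. We show that $h$ does not depend on $x_i$. Since $D\setminus\{i\}$ is ancestral, this contradicts the minimality of $D$.

Fix a value $w$ of $X_{D\setminus\{i\}}$ occurring in $\Gamma$, and let $z_0$ be the context of $i$ in $w$. Take the line $\Lambda\ni z_0$ from Lemma A.5. For each $z\in\Lambda$, choose a value $w^z$ of $X_{D\setminus\{i\}}$ occurring in $\Gamma$ with context $z$, where $w^{z_0}=w$. For a positive law $\mu$ on $\Gamma$, define
$$Q_\mu(z,y)=\mu\big(X_i=y\mid X_{D\setminus\{i\}}=w^z\big).$$
Then $Q_{\pi_\Gamma}=\sum_ep_i(e)a_e$ lies in $W=\operatorname{span}\{a_e\}$. The space $W$ is defined by rational linear equations. Clearing denominators turns them into polynomial relations satisfied by $\pi_\Gamma$. Since $S$ is free, the table of $\pi_\Gamma^S$ also lies in $W$. Writing $\theta_z(e)=2^{h(w^z,f_i(z,e))}$, this table is
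$$(z,y)\longmapsto\frac{\sum_ep_i(e)\,\theta_z(e)\,a_e(z,y)}{\sum_ep_i(e)\,\theta_z(e)}.\tag{1}$$
The denominators are positive on the whole simplex. By (G), the table (1) lies in $W$ for every probability vector $p_i$.

Take $p_i$ uniform on two states $e,e'$. Then (1) is supported in $\operatorname{supp}a_e\cup\operatorname{supp}a_{e'}$, so by (R4) it equals $\alpha a_e+\beta a_{e'}$. In a row that separates $e$ and $e'$, this gives $\theta_z(e)/\theta_z(e')=\alpha/\beta$. Thus
$$\theta_z(e)/\theta_z(e')\ \text{ is the same for all }z\in\Lambda\text{ whose row separates }e\text{ and }e'.\tag{2}$$

Suppose $\theta_{z_0}$ is not constant. Apply (R3) to $\{e:\theta_{z_0}(e)=2\}$. It gives a context $z\in\Lambda$ and states $e,e'$ in one block of row $z$ with $\theta_{z_0}(e)\ne\theta_{z_0}(e')$. By (R1), some state $g$ lies outside this block and outside the blocks of $e$ and $e'$ in row $z_0$. Both rows separate $g$ from $e$ and from $e'$. By (2),
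$$\frac{\theta_{z_0}(e)}{\theta_{z_0}(g)}=\frac{\theta_z(e)}{\theta_z(g)}=\frac{\theta_z(e')}{\theta_z(g)}=\frac{\theta_{z_0}(e')}{\theta_{z_0}(g)},$$
a contradiction. So $h(w,\cdot)$ is constant on the possible values of $X_i$, for every $w$. $\square$

**A free event involves only one source.** From any node of $D\setminus A$, follow edges inside $D$ until reaching a node with no child in $D$. The path stays outside $A$. By Claim A.6, its endpoint has no parent outside $A$, so the path has length zero. Thus every node of $D\setminus A$ is a source of $\Gamma$.

These sources are independent under $\pi_\Gamma$. Independence is expressed by polynomial equations, so they are also independent under $\pi_\Gamma^S$. Hence $2^h$ is a product of positive functions of single coordinates, on a product set. Two nonconstant factors would give it at least three values, whereas it has two. So $h$ depends on one source. This proves Theorem 4.3. $\square$

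## B. Proof of Theorem 5.2

**Finding the splits.** By (R1), every row takes at least two values. For two different sources of a cylinder, every pair of their possible values occurs together. By Theorem 4.3, the minimal nonempty free events are therefore the nonempty sets $\{x\in\Gamma:x_j=y\}$, with $j$ a source of $\Gamma$. Two distinct such sets are disjoint exactly when they have the same $j$, and each is again a cylinder.

So Step 1 visits all cylinders, and its splits are the partitions of a cylinder by one of its sources. A chain of splits from $\Omega$ to an atom uses every node once.

**Profiles identify contexts.** The profile of a split by node $i$ in context $z$ is
$$\{p_i(B):B\text{ is a block of row }z\}.$$
By (G), the numbers $p_i(B)$ with $\emptyset\ne B\subsetneq[m]$ are irrational and are distinct for distinct pairs $(i,B)$. By (R2), profiles therefore correspond bijectively to pairs consisting of a node and one of its contexts occurring in $\Omega$. Let $\mathcal N_i$ be the family of profiles of node $i$.

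**Grouping profiles into nodes.**

**Lemma B.1.** *A family of profiles is isolated if and only if it is a union of families $\mathcal N_i$.*

*Proof.* Let $\mathcal P=\bigcup_{i\in I}\mathcal N_i$. A number in $\langle\mathcal P\rangle\cap\langle\mathcal P^c\rangle$ is both a rational linear form in $(p_i)_{i\in I}$ and a rational linear form in $(p_i)_{i\notin I}$. By (G), the two forms agree for all noise distributions. Both are then constant, with a rational value. So $\mathcal P$ is isolated.

Conversely, suppose an isolated family divides the occurring contexts of some node $i$ into nonempty sets $\mathcal Z_1$ and $\mathcal Z_2$. Then $i$ is not a source of $G$. Let $U_t\subseteq\mathbb Q^m$ be the span of the indicator vectors of blocks of rows in $\mathcal Z_t$. If $v\in U_1\cap U_2$, then $\sum_ev_ep_i(e)$ is rational, so $v$ is constant by (G).

Choose $z_1\in\mathcal Z_1$ and $z_2\in\mathcal Z_2$. By (R1), there are states $e,e'$ that both rows separate. The functionals $v\mapsto v_e$ on $U_1$ and $v\mapsto v_{e'}$ on $U_2$ agree on $U_1\cap U_2$. They therefore have a common extension $v\mapsto\sum_gc_gv_g$ to $\mathbb Q^m$.

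By Lemma A.5, there is a line $\Lambda\subseteq\mathcal Z_1\cup\mathcal Z_2$. The table $\sum_gc_ga_g$ equals $a_e$ on rows in $\Lambda\cap\mathcal Z_1$ and equals $a_{e'}$ on rows in $\Lambda\cap\mathcal Z_2$. By (R4), $c$ is supported on $\{e,e'\}$. Evaluating the functional on the block of $e$ in row $z_1$ gives $c_e=1$. Evaluating it on the block of $e$ in row $z_2$ gives $c_e=0$, a contradiction. $\square$

Step 3 thus returns exactly the $d$ nodes. In Step 4, $r_i$ induces the same partition as $X_{\mathrm{pa}(i)}$. Since $b_i(x)=p_i(B_i(x))$, the pair $(r_i,b_i)$ induces the same partition as $(X_i,X_{\mathrm{pa}(i)})$. This proves part 2.

**Recovering the edges.** If $j\in\mathrm{pa}(i)$, then $r_i$ determines $X_j$ and $r_j$ determines $X_{\mathrm{pa}(j)}$. Together they determine $b_j$.

If $j\notin\mathrm{pa}(i)$, build two atoms that differ only in coordinate $j$. Make the same choices before $j$, and choose two different values at $j$. At each later node, choose a value in the ranges of both relevant rows, which exists by (R2). The two atoms have equal $r_j$ and $r_i$ but different $b_j$. So Step 5 returns $G$, proving part 1.

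**Recovering the variables.** If $m\ge nL$, then $\Omega=[n]^d$ by (R5). On a product set, the finest common coarsening of the partitions induced by $X_{S_1},\dots,X_{S_k}$ is the partition induced by $X_{S_1\cap\dots\cap S_k}$. Indeed, changing one coordinate outside the intersection preserves some $X_{S_t}$, and such changes connect any two points that agree on the intersection. Part 3 follows from
$$\big(\{i\}\cup\mathrm{pa}(i)\big)\cap\bigcap_{c\in\mathrm{ch}(i)}\mathrm{pa}(c)=\{i\}\cup\mathrm{sur}(i).\tag{3}$$
$\square$

## C. Proofs of Theorem 5.3 and Corollary 5.4

**Counting parameters.** Consider an explanation with $d'$ variables, graph $G'$, noise distributions $p'$ and cost $c'$. The law of $Z$ has $n^d$ atoms, so $d'\ge d$.

The field $\mathbb Q(\pi)$ generated by the histogram contains all conditional probabilities of $X$. It therefore contains the $n$ probabilities of each source. For a non-source $i$, it contains the entries of $\sum_ep_i(e)a_e$ on a line. The $a_e$ are linearly independent rational vectors, so the field contains every $p_i(e)$. By genericity, its transcendence degree is at least
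$$d_0(n-1)+(d-d_0)(m-1)=c^*-d.$$
On the other hand, $\mathbb Q(\pi)\subseteq\mathbb Q(p')$, and the latter field is generated by $c'-d'$ numbers. Hence $c'\ge c^*+d'-d\ge c^*$, proving part 1.

Now suppose $c'=c^*$. Then $d'=d$, and those $c'-d'$ generators are algebraically independent, so $p'$ is generic. Counting atoms shows that $X'$ has full support $[n]^d$ and that $\phi'$ is injective. We may therefore regard the $X'_k$ as functions on $\Omega$. Number them in a topological order of $G'$.

**Peeling both models together.** We show by induction on $k$ that every event $\{X'_{\le k}=u\}$ is a cylinder of the true model. Suppose $\Gamma=\{X'_{<k}=u\}$ is a cylinder. The $n$ events $\Gamma\cap\{X'_k=y\}$ are free, by the first direction of Theorem 4.3 applied to the generic model $X'$. Each has $|\Gamma|/n$ atoms. By Theorem 4.3 for the true model, each fixes the value of one source of $\Gamma$. Since they are disjoint, they all use the same source. So they form a split, and each is a cylinder.

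Let $\mathcal P_k$ be the family of profiles of these splits, as $u$ varies. Their elements are rational linear forms in $p'_k$. Since $p'$ is generic, the first paragraph of the proof of Lemma B.1 gives
$$\langle\mathcal P_k\rangle\cap\Big\langle\bigcup_{l\ne k}\mathcal P_l\Big\rangle\subseteq\mathbb Q.$$
Profiles have irrational elements, so the $\mathcal P_k$ are disjoint. They cover all profiles, because the chain of splits leading to an atom $x$ has the profiles $r_1(x),\dots,r_d(x)$ in some order.

Thus the $\mathcal P_k$ are $d$ disjoint nonempty isolated families. By Lemma B.1, each is a single $\mathcal N_i$. Renumber the true nodes so that $\mathcal P_k=\mathcal N_k$. This is a topological order of $G$, and
$$X'_{\le k}\text{ and }X_{\le k}\text{ induce the same partition, for every }k.\tag{4}$$

**Comparing the graphs.** Write $\mathrm{pa}'$ for parents in $G'$. The profile $r_i$ is determined by the conditional law of $X'_i$ given $X'_{<i}$. Hence $X_{\mathrm{pa}(i)}$ is a function of $X'_{\mathrm{pa}'(i)}$.

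Suppose $j\in\mathrm{pa}(i)\setminus\mathrm{pa}'(i)$. Change $X'_j$ and no other coordinate of $X'$. By (4), $X_j$ changes, although $X'_{\mathrm{pa}'(i)}$ does not. This is a contradiction, so $G'$ contains $G$. This proves part 2.

**Comparing the variables.** The true model has cost $c^*$, so an explanation of that cost with the fewest edges has $G'=G$. Then $X_{\mathrm{pa}(i)}$ is a function of $X'_{\mathrm{pa}(i)}$. Both take $n^{|\mathrm{pa}(i)|}$ values, so they induce the same partition.

Similarly, $b_i$ is the conditional probability of $X'_i$ given $X'_{\mathrm{pa}(i)}$. So $(X_i,X_{\mathrm{pa}(i)})$ is a function of $(X'_i,X'_{\mathrm{pa}(i)})$, and by counting they induce the same partition. Taking common coarsenings and using (3) shows that $X'_i$ is a function of $(X_i,X_{\mathrm{sur}(i)})$. By (4), this function is a permutation in $X_i$ when $X_{\mathrm{sur}(i)}$ is fixed. Thus $X'$ is a surrounded recoding.

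Conversely, every surrounded recoding gives an explanation with graph $G$ and cost $c^*$, as noted after Definition 5.1. This proves part 3. $\square$

**Proof of Corollary 5.4.** Call a choice of graph, state counts, mechanisms and map into the support of $Z$ a *type*. There are finitely many types of cost at most $c^*$. Each generates a compact set of laws as its noise varies. Those that cannot generate the law of $Z$ therefore stay a positive distance from it.

Almost surely, for all large $N$, every atom has been observed and the empirical law is within $N^{-1/3}$ of the truth. The true type is then eligible. For large $N$, every eligible type of cost at most $c^*$ generates the law of $Z$ exactly for some noise. Theorem 5.3 applies to the selected type. $\square$

## D. Counterexamples outside the Range: Proof of Proposition 5.5

**Too few noise states.** Let $G_0$ have edges $R\to Y_k\to T$ for $k=1,\dots,r$. Let $G_1$ also have the edge $R\to T$. Use the same mechanisms for $R$ and $Y=(Y_1,\dots,Y_r)$ in both graphs.

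Two rows of $Y_k$ have intersecting ranges with probability at most $m^2/n$. The source $R$ takes at most $m$ values. So the probability that two of them are compatible with a common value of $Y$ is at most $m^2(m^2/n)^r$. This is at most $1/n$ if $m\le\sqrt n/2$ and $r=\lceil\log_2n\rceil$, or if $m\le n^{1/2-\epsilon}$ and $r=\lceil1/\epsilon\rceil$.

Let $\psi(y)$ be the least value of $R$ compatible with $y$, or $1$ if there is none. Given a uniformly random mechanism $f^1_T$ for $G_1$, put
$$f_T^0(y,e)=f_T^1(\psi(y),y,e).$$
Conditionally on the mechanisms of $R$ and $Y$, this function is uniformly random. Outside the event above, $R=\psi(Y)$ always holds, and the two models agree on every noise vector. This proves part 1.

**Too many noise states.** For $X_1\to X_2$, form the vectors $a_e$ on all $n$ contexts. In each context, delete the coordinate used by noise state $1$. Then $a_1$ becomes zero, and $a_2,\dots,a_m$ are independent random vectors in $\mathbb R^{n(n-1)}$.

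Reveal these vectors one at a time. Let $F$ count those that fail to enlarge the span before it becomes the whole space. By Lemma A.3, the number of failures at codimension $r$ is, given the past, dominated by a geometric variable $F_r$ with $\Pr(F_r\ge k)=e^{-kr/n}$. By concavity of $1-e^{-t}$,
$$\mathbb E\,e^{F_r/(2n)}=\frac{1-e^{-r/n}}{1-e^{-(r-1/2)/n}}\le\frac r{r-1/2}\le\frac{r+1}r.$$
Multiplying over $r\le n(n-1)$ gives $\Pr(F\ge nL)\le n^2e^{-L/2}$. So with high probability the vectors span the space, and the row of $X_1$ is also onto.

On this event, the affine map from the noise distributions to the law of $X_1$ and the conditional table of $X_2$ has full rank. The map from this pair to the joint law is a diffeomorphism on positive distributions. Null sets of histograms thus have null preimages. The procedure reports a single variable outside a null set of histograms, which proves part 2.

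**Reversing a chain.** Any table of $n$ distributions on $[n]$ can be generated with $n(n-1)+1$ noise states (Kocaoglu et al., 2017, Lemma 2). To see this, cut $[0,1]$ at the cumulative probabilities of all the distributions and use the pieces as states. The law of a chain factors as $\pi(x_2)\pi(x_1\mid x_2)\pi(x_3\mid x_2)$. The fork therefore explains it at cost at most $n+2m=c^*$. This proves part 3. $\square$

## E. Proof of Theorem 6.1

### E.1. Proof Outline

We first treat the $\xi_{i,e}$ as indeterminates and describe an algorithm that tests polynomially many identities among them. We then show that samples answer all of these tests correctly. Throughout, $n$ is large in terms of $d,\kappa,b$.

### E.2. Complete Proof

**Properties of sparse rows.** A noise state is *alone* in a row if it forms a block by itself.

**Lemma E.1.** *There is $\gamma=\gamma(\kappa)>0$ such that, for sufficiently large $K$, the following hold with probability $1-O(1/n)$.*

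- **(S1)** *Every row has a collision. For any at most three rows of a node, at least $\gamma m$ states are alone in all of them.*
- **(S2)** *Fix a node $i$, a parent $j$, a row of $j$, values for the other parents of $i$, and at most three noise states of $i$. At least $\gamma m$ states that are alone in that row of $j$ produce a context of $i$ in which all the chosen states are alone.*
- **(S3)** *For two distinct contexts of a node, the sets of states that are alone differ, and some value has a one-element block in both rows.*
- **(S4)** *On every line, any two noise states collide in at most $\ln^2n$ rows.*

*Proof.* There are polynomially many cases, so we may take a union bound. Put $\beta=e^{-4\kappa}/2$ and $\gamma=\beta^2$.

A row has no collision with probability at most $e^{-m(m-1)/(2n)}$. A state is alone in three given rows with probability at least $(1-1/n)^{3m}\ge2\beta$. The number of such states changes by at most $3$ when one of the $3m$ function values changes. By McDiarmid's inequality, it is at least $\beta m$ except with probability $e^{-\Omega(m)}$. This gives (S1).

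For (S2), condition on $f_j$. The at least $\beta m$ states that are alone in its row produce distinct contexts of $i$. In each, independently, the chosen states are all alone with probability at least $(1-3/n)^m\ge2\beta$. Apply a Chernoff bound.

For (S3), at least $\beta m$ states are alone in the first row. They take distinct values in the second row with probability $e^{-\Omega(m^2/n)}$. Also, given their sizes, the sets of values with one-element blocks in the two rows are independent uniform subsets of $[n]$. When both sizes are at least $\beta m$, they are disjoint with probability at most $e^{-\beta^2m^2/n}$. Since $m^2/n\ge K^2\ln n$, these bounds suffice.

For (S4), the number of collisions is binomial with mean at most $1$. It is at least $k$ with probability at most $1/k!$. $\square$

**Letters and simple atoms.** The *letters* of a source of $G$ are the blocks of its row. The letters of a non-source are the sets $\{e\}$ for $e\in[m]$. In both cases they partition $[m]$. An atom $x$ is *simple* if every $B_i(x)$ is a letter. An atom is determined by its tuple of blocks.

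Choosing blocks in topological order gives three counts.

- **(C1)** At most $m^{d-k}$ atoms have prescribed blocks at $k$ given nodes, since every row has at most $m$ blocks.
- **(C2)** At most $m^{d-2}\ln^2n$ atoms have a prescribed non-letter block at a given node $i$. Such a block contains two states, so (S4) leaves at most $\ln^2n$ choices at the last parent of $i$.
- **(C3)** Given at most three letters of $i$, at least $(\gamma m)^{d-1}$ choices of letters at the other nodes form a simple atom with each of them. Use (S2) at the last parent of $i$, if there is one, and (S1) at every other node. Each node after $i$ is in at most three different contexts.

**Recovering the noise from repeated ratios.** Put $\xi_i(B)=\sum_{e\in B}\xi_{i,e}$ and $w(x)=\prod_i\xi_i(B_i(x))$. Then $\pi$ is proportional to $w$. By unique factorization, a ratio $\rho=w(x')/w(x)\ne1$ determines the nodes at which the blocks of $x$ and $x'$ differ, and both blocks at each of these nodes.

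Let $\Delta(\rho)$ be the set of atoms $x$ for which $\rho\,w(x)=w(x')$ for some atom $x'$. The correspondence $x\mapsto x'$ is injective. Call $\rho$ *popular* if $|\Delta(\rho)|\ge m^{d-3/2}$. By (C1)–(C3), the popular ratios are exactly the $\xi_i(\ell')/\xi_i(\ell)$ for distinct letters $\ell,\ell'$ of one node.

Two popular ratios have the same denominator $\xi_i(\ell)$ if and only if
$$|\Delta(\rho)\cap\Delta(\rho')|\ge m^{d-3/2}.$$
If the denominators agree, this follows from (C3). For different letters of one node the intersection is empty. For different nodes it has at most $m^{d-2}$ elements by (C1).

We thus obtain one class of ratios for each letter. Two distinct classes belong to the same node exactly when they contain reciprocal ratios. Summing over the class of $\ell$ gives
$$p_i(\ell)=\Big(1+\sum\rho\Big)^{-1}.$$
Finally, compare each $\pi(x)$ with each product $\prod_ip_i(\ell_i)$. This finds the set $\Sigma$ of letter tuples of simple atoms.

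**Peeling.** Let $A$ be ancestral, $\tau\in\Sigma$ and $i\notin A$. The letters $\tau_A$ determine $X_A$. Compute
$$T_i(A,\tau)=\{\tau'_i:\tau'\in\Sigma,\ \tau'_A=\tau_A\}.$$
By (S1), any valid choice of letters on an ancestral set extends to a simple atom. If $\mathrm{pa}(i)\subseteq A$, then $T_i(A,\tau)$ is therefore the set of letters that are blocks of the current row of $i$. It has fewer than $m$ elements, because the row has a collision. Otherwise, (S2) at the last parent of $i$ outside $A$ shows that $T_i(A,\tau)$ contains all $m$ letters.

So we can test whether $\mathrm{pa}(i)\subseteq A$. Starting from $A=\emptyset$, this produces a topological order. Let $u_i(\tau)$ be $T_i(A,\tau)$ when $A$ is the set of predecessors of $i$ in that order. By (S3), $u_i$ induces the same partition of $\Sigma$ as $X_{\mathrm{pa}(i)}$.

For $j\ne i$, output $j\to i$ if $\tau_j$ is a function of $(u_j,u_i)$ on $\Sigma$. If $j\in\mathrm{pa}(i)$, this holds as in Appendix B. If not, (S1) and (S3) let us build two simple atoms that differ only in coordinate $j$, and the test fails. The output is $G$.

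**Answering the tests from samples.** The algorithm only tests identities of the forms
$$w(x_1)w(x_2)=w(x_3)w(x_4)\qquad\text{and}\qquad w(x)=\prod_i\xi_i(\ell_i).$$
There are at most $2m^{4d}$ of them. Each has integer coefficients and degree at most $2d$.

**Lemma E.2.** *Let $P$ be a nonzero integer polynomial of degree at most $k$ in independent real random variables with densities at most $M$. For $0<t\le1$,*
$$\Pr(|P|<t^k)\le2kMt.$$

*Proof.* Induct on $k$. The claim is clear for nonzero constants. Otherwise, choose a variable in which $P$ has degree $a\ge1$, and let $P_1$ be its leading coefficient. By induction, $|P_1|\ge t^{k-a}$ except with probability $2(k-a)Mt$. Condition on the other variables. Then $|P|\ge|P_1|t^a$ unless the chosen variable lies within $t$ of one of $a$ complex roots. This has probability at most $2aMt$. $\square$

Condition on the mechanisms and take $t=n^{-b-1}m^{-4d}$. With probability $1-O(1/n)$, the two sides of every false identity differ by at least $t^{2d}$. Each side is at most $m^{2d}$, so their ratio differs from $1$ by at least $\delta=(t/m)^{2d}$.

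Every atom has probability at least $(n^{-b}/m)^d$. By a Chernoff bound, $n^{O(d(d+b))}$ samples estimate all atom probabilities within relative error $\delta/(100d)$, with probability $1-O(1/n)$. The ratio in a test of the first kind is $\pi(x_1)\pi(x_2)/(\pi(x_3)\pi(x_4))$. In a test of the second kind it is $\pi(x)/\prod_ip_i(\ell_i)$, where each $1/p_i(\ell_i)$ is a sum of positive ratios of atom probabilities. Both are therefore estimated within relative error $\delta/10$.

Accepting an identity when the estimated ratio is within $\delta/2$ of $1$ answers every test correctly. The remaining steps take time polynomial in $m^d$ and the number of samples. $\square$
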